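# Log Cost Alignment of Bounded-Speed Trajectories: Constant Factors, and Exact Thresholds under Regular Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-based anonymization aligns the points of $k$ trajectories and replaces them by bounding boxes. Nergiz, Atzori, Saygın and Güç showed that minimizing the log cost of this alignment is NP-hard. When time carries weight, their hard instances cross a huge map in a single tick. We ask how well a given group can be aligned if its members obey a speed limit. Let $w_s\ge0$ and $w_t>0$ be the weights of space and time, let $\kappa=2w_s/w_t$, and allow an additive cost per point that depends only on the weights and the speed limit. Unless P = NP, the best polynomial-time ratio is exactly $1+\kappa$ for trajectories recorded at every tick of their lifetimes. It is exactly $\max(1,\kappa)$ for trajectories that share their timestamps. For equal weights these thresholds are 3 and 2. For arbitrary timestamps we obtain ratio $3+2\kappa$ by rounding a linear program. None of the ratios depends on $k$.

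**Keywords.** Spatio-temporal data, k-anonymity, alignment, approximation algorithms

## 1 Introduction

Location traces identify their owners easily, so they must be anonymized before release. Nergiz, Atzori, Saygın and Güç [15] enforce $k$-anonymity [18] on such data in two steps. They first divide the trajectories into groups. They then align each group: points are linked across trajectories in temporal order, each link becomes a bounding box, and unlinked points are suppressed. The loss is measured by the *log cost*, a weighted sum of the logarithms of the sides of the boxes.

They prove that the second step is NP-hard and give a heuristic for it. Their proof encodes strings as trajectories. To make the cost of time negligible, it enlarges the map enormously, and the trajectories still cross the map in one tick. Vehicles and people do not move like this. We therefore ask: *how well can a group be aligned when its members obey a speed limit?*

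A speed limit ties the two parts of the cost together. Linking points that are $\delta$ ticks apart costs about $w_t\log\delta$ in time, and it can save at most about $2w_s\log\delta$ in space. We show that the exchange rate $\kappa=2w_s/w_t$ governs the problem. Table 1 lists the results.

Table 1: Aligning a given group of bounded speed, with $w_t>0$ and $k$ part of the input. Ratios allow an additive constant per point.

| Timestamps | Achieved in polynomial time | NP-hard to beat | For $w_s=w_t$ |
|---|---|---|---|
| The same in all trajectories | $\max(1,\kappa)$ | $\kappa$, if $\kappa>1$ | exactly 2 |
| Consecutive, with any start and end | $1+\kappa$ | $1+\kappa$, if $\kappa>0$ | exactly 3 |
| Arbitrary | $3+2\kappa$ | $1+\kappa$, if $\kappa>0$ | between 3 and 7 |

The algorithms in the first two rows never warp time; they only shift whole trajectories. The lower bounds show that no efficient method of warping improves on them in the worst case.

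The third row needs a different method, because with arbitrary timestamps even the time part of the cost is hard to minimize. This method also gives an $O(1+\kappa\log S)$-approximation on a map of $S$ cells, with no speed limit and no additive term. To our knowledge, no approximation guarantee for log cost alignment has been published before.

**Outline of the paper.** Section 2 describes where the three kinds of data arise, and Section 3 reviews related work. Section 4 defines the problem and states the main theorem. Section 5 gives the algorithms and Section 6 the lower bounds. Section 7 concludes.

## 2 Motivating Applications

**Snapshots.** An operator that polls all its vehicles at the same instants obtains trajectories with identical timestamps. Such data can be treated as a table with columns for each instant. Our results bound the loss from doing so.

**Trips.** A GPS device records a position at every tick between departure and arrival. Interpolation, which [15] suggests as preprocessing, produces the same kind of data. Trips in one group may differ in length and need not overlap in time.

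**Event logs.** A mobile network sees a subscriber only when the subscriber is active. The timestamps are irregular, and interpolation would add positions that were never observed [8]. The subscriber still moves at bounded speed.

## 3 Related Work

### 3.1 Trajectory Anonymization

The closest work is [15], whose model we use. Its alignment heuristic adapts Gusfield's method [9], but Gusfield's factor of two concerns the sum of pairwise distances, which is a different objective. Gramaglia et al. [8] merge $k$ trajectories optimally in polynomial time in another model. There, a box may absorb many points of one trajectory, and boxes must be disjoint in time. In [15], a box takes one point from each trajectory and boxes may overlap in time. Other approaches perturb or permute points [1, 6].

### 3.2 Alignment of Many Strings

The longest common subsequence (LCS) of many strings is hard to approximate [11, 2]. Das and Saha [4] approximate the number of deleted letters, in time exponential in the number of strings. We need a particular gap, between matching almost everything and matching almost nothing, and we prove it in Section 6.1. The proof passes through a problem about translations. It resembles minimizing a union of translated sets, which Nicolas and Böcker [16] showed to be APX-hard.

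### 3.3 Tools

Our linear program uses the knapsack cover inequalities of Carr et al. [3], and we round it by systematic sampling [14]. The lower bounds rest on theorems of Håstad [10] and Raz [17], and on the hardness of independent set from [5, 12, 13]. We state these where they are used. The device of comparing many answers on one shared question comes from Feige's work on set cover [7].

## 4 Problem Formulation

### 4.1 Preliminaries and Notation

Space is a rectangular grid of $S$ cells, and time consists of $T$ ticks. A *point* is an integer triple $(t,x,y)$. A *trajectory* is a nonempty sequence of points with strictly increasing timestamps. The input is a group $TR=\{tr_1,\dots,tr_k\}$ with $N$ points in total.

The weights $w_s\ge0$ and $w_t>0$ are fixed, and $\kappa=2w_s/w_t$. Logarithms have base 2. We treat them as exact; rounding them to polynomially many bits changes our bounds by an exponentially small amount.

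For a nonempty set $P$ of points, let $|x|_P=1+\max x-\min x$, and define $|y|_P$ and $|t|_P$ likewise. The cost of the bounding box of $P$ is $c(P)=c_s(P)+c_t(P)$, where

$$c_s(P)=w_s(\log|x|_P+\log|y|_P),\qquad c_t(P)=w_t\log|t|_P .$$

A suppressed point costs $\sigma=w_s\log S+w_t\log T$. Note that $c(P)\le\sigma$ for every $P$.

### 4.2 Problem Definition

**Definition 1** (*Matching* [15])**.** A *link* consists of one point from each trajectory. A *matching* is a sequence of links whose timestamps increase strictly within each trajectory. A matching with $m$ links has cost

$$k\sum_{L}c(L)+\sigma(N-km). \tag{1}$$

The least cost of a matching is denoted by OPT.

Expression (1) is the log cost metric of [15], summed over the group.

**Definition 2** (*Speed and Sampling*)**.** A group has *speed* $v\ge1$ if any two points of the same trajectory satisfy $|x-x'|\le v|t-t'|$ and $|y-y'|\le v|t-t'|$. It is *synchronized* if all trajectories have the same set of timestamps. It is *gap-free* if the timestamps of each trajectory are consecutive integers.

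**Definition 3** (*Asymptotic Ratio*)**.** An algorithm has *asymptotic ratio* $\rho\ge1$ if its cost is at most $\rho\,\mathrm{OPT}+CN$, where $C$ depends only on $v$ and the weights. The *threshold* of a class of inputs is the infimum of the asymptotic ratios of polynomial-time algorithms on that class.

With unit weights, the term $CN$ amounts to a constant factor in the geometric mean of the box volumes. We also give bounds without this term.

**Theorem 4.** *Fix $v\ge1$, $w_s\ge0$ and $w_t>0$, and assume $\mathrm P\ne\mathrm{NP}$. Among groups of speed $v$, the threshold is*

1. *exactly $\max(1,\kappa)$ for synchronized groups;*
2. *exactly $1+\kappa$ for gap-free groups;*
3. *at least $1+\kappa$ and at most $3+2\kappa$ for arbitrary timestamps.*

The upper bounds are Theorems 6, 8 and 11. The lower bounds are Theorem 16.

## 5 Alignment Algorithms

Throughout this section the group has speed $v$. The *span* of a link $L$ is $\delta=|t|_L-1$, so $c_t(L)=w_t\log(1+\delta)$. The speed limit enters only through the following lemma.

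**Lemma 5.** *Suppose that the timestamps of a link $L$ and of a nonempty set $P$ of points of $TR$ all lie in an interval $[t,t+\Delta]$. Then $c_s(P)\le c_s(L)+2w_s\log(1+2v\Delta)$.*

*Proof.* In each coordinate, a point of $P$ is within $v\Delta$ of the point of $L$ on the same trajectory. Hence $|x|_P\le|x|_L+2v\Delta\le|x|_L(1+2v\Delta)$, and the same holds for $y$. □

For $a\ge1$ and integers $\delta\ge0$ we will use

$$\log(1+a\delta)\le\log(1+\delta)+\log a,\qquad \log(1+a\delta)\le\log(1+a)\log(1+\delta). \tag{2}$$

The second inequality holds because $(1+\delta)^{\log(1+a)}$ is convex and agrees with $1+a\delta$ at $\delta=0$ and $\delta=1$.

### 5.1 Synchronized Groups

**Theorem 6.** *In a synchronized group of speed $v$, linking the points with equal timestamps costs at most $\max(1,\kappa)\,\mathrm{OPT}+2w_s\log(2v)\,N$.*

*Proof.* For each link $L$ of an optimal matching, let $L'$ be our link through the same point of $tr_1$. Then $c_t(L')=0$, so Lemma 5 and (2) give

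$$c(L')\le c_s(L)+\kappa\,c_t(L)+2w_s\log(2v).$$

The links $L'$ are distinct. Each of our other links costs at most $\sigma$ per point, which is what the optimum pays for suppression. □

**Example 7.** Two cars drive along the diagonal at unit speed, one of them $\delta$ ticks behind the other. Linking equal timestamps costs $2w_s\log(1+\delta)$ per point. Linking equal positions costs $w_t\log(1+\delta)$ per point, apart from $\delta$ suppressed points per car. So warping time can indeed gain a factor of about $\kappa$.

### 5.2 Gap-Free Groups

Let $tr_i$ have timestamps $a_i,\dots,b_i$. Put $A=\max_i a_i$ and $B=\min_i b_i$, and let $n$ be the length of a shortest trajectory. Algorithm 1 takes $m$ consecutive points from each trajectory, as close together in time as possible.

**Algorithm 1** shiftTraj($TR$)

**Require:** a gap-free group $TR$.
**Ensure:** a matching of $TR$.

1. For each $m$ from $\max(0,B-A+1)$ to $n$, form a matching $R_m$. For $0\le\ell<m$, its link number $\ell$ takes from $tr_i$ the point at time $\max(a_i,B-m+1)+\ell$.
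2. Return the cheapest $R_m$.

These points exist, because $a_i+m-1\le b_i$ and $B\le b_i$. The algorithm uses $O(nN)$ operations.

**Theorem 8.** *On gap-free groups of speed $v$, the cost of Algorithm 1 is at most $(1+\kappa)\,\mathrm{OPT}+2w_s\log(2v)\,N$. It is also at most $(1+\kappa\log(1+2v))\,\mathrm{OPT}$.*

*Proof.* Let $L_0,\dots,L_{m-1}$ be an optimal matching. The trajectory that starts at $A$ supplies $\ell$ links before $L_\ell$. The one that ends at $B$ supplies $m-1-\ell$ links after it. Therefore

$$L_\ell\text{ has a timestamp}\ \ge A+\ell\ \text{ and a timestamp}\ \le B-m+1+\ell. \tag{3}$$

We claim that some candidate contains distinct links $L'_0,\dots,L'_{m-1}$ such that the timestamps of $L'_\ell$ lie in the time range of $L_\ell$.

If $m\ge B-A+1$, take $R_m$. Its link number $\ell$ has timestamps in $[B-m+1+\ell,\ A+\ell]$, and (3) proves the claim.

Otherwise take $R_{B-A+1}$, which links equal timestamps throughout $[A,B]$. Let $s_\ell$ be the median of three numbers: $A+\ell$, $B-m+1+\ell$, and the timestamp of $L_\ell$ on $tr_1$. The first two lie in $[A,B]$, so $s_\ell$ does too. All three increase strictly with $\ell$, so $s_\ell$ does too. By (3), two of the three are at most the latest timestamp of $L_\ell$, and two are at least its earliest timestamp. Hence $s_\ell$ lies in the time range of $L_\ell$. Taking $L'_\ell$ to be the link at time $s_\ell$ proves the claim.

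Let $\delta_\ell$ be the span of $L_\ell$. We have $c_t(L'_\ell)\le c_t(L_\ell)$, so Lemma 5 gives $c(L'_\ell)\le c(L_\ell)+2w_s\log(1+2v\delta_\ell)$. Any further links of the candidate cost no more than suppression. The candidate therefore costs at most

$$\mathrm{OPT}+k\sum_\ell 2w_s\log(1+2v\delta_\ell).$$

Since $k\sum_\ell w_t\log(1+\delta_\ell)\le\mathrm{OPT}$, the two bounds follow from (2). □

In particular, Algorithm 1 is optimal when $w_s=0$.

### 5.3 Arbitrary Timestamps

We now choose a time window for each link and only afterwards choose its points. Let $tr_1$ be a shortest trajectory, with timestamps $t_1<\dots<t_n$. The *radii* of an index $p\in\{1,\dots,n\}$ are the numbers $|t-t_p|$, where $t$ is a timestamp in $TR$.

For a radius $\theta$, let $f_p(\theta)$ be the cost of the box around *all* points of $TR$ with timestamps in $[t_p-\theta,t_p+\theta]$. This is nondecreasing in $\theta$. For indices $p\le q$ with radii $\theta$ and $\theta'$, define the *deficiency*

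$$D(p,\theta,q,\theta')=(q-p+1)-\min_i\#\{\text{points of }tr_i\text{ with timestamps in }[t_p-\theta,\,t_q+\theta']\}.$$

It is nonincreasing in both radii. We write $[p,q]$ for $\{p,\dots,q\}$.

**Definition 9** (*Plan*)**.** A *plan* is a set $K$ of kept indices with a radius $\theta_p$ for each $p\in K$. It is *feasible* if $|[p,q]\setminus K|\ge D(p,\theta_p,q,\theta_q)$ for all $p\le q$ in $K$. Its *value* is $F=\sum_{p\in K}f_p(\theta_p)+\sigma(n-|K|)$.

Equivalently, a plan is feasible if every trajectory has at least $|K\cap[p,q]|$ points between times $t_p-\theta_p$ and $t_q+\theta_q$. Let $(\lambda,\eta)$ be either of the pairs

$$\bigl(1+\kappa,\ \ w_t+2w_s\log(4v)\bigr)\qquad\text{or}\qquad\bigl(\log3+\kappa\log(1+4v),\ \ 0\bigr). \tag{4}$$

In both cases $\lambda\ge1$.

**Lemma 10.** *(a) A feasible plan of value $F$ yields, in polynomial time, a matching of cost at most $kF+\sigma(N-kn)$.*

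*(b) A matching with $m$ links yields a feasible plan with $|K|=m$ and $\sum_{p\in K}f_p(\theta_p)\le\lambda\sum_Lc(L)+\eta m$.*

*Proof.* (a) Fix a trajectory and number its points in order. For $p\in K$, let $\nu(p)$ be the number of its first point at or after time $t_p-\theta_p$. Assign to $q\in K$ the point numbered

$$j_q=\max_{p\in K,\ p\le q}\bigl(\nu(p)+|K\cap[p,q]|-1\bigr).$$

By feasibility, each term is the number of an existing point with timestamp at most $t_q+\theta_q$. Also $j_q\ge\nu(q)$, so the assigned point lies in the window of $q$. When $q$ advances to the next element of $K$, every existing term grows by one, so $j_q$ increases strictly.

Doing this in every trajectory gives a matching in which the link of $q$ costs at most $f_q(\theta_q)$. Now apply (1).

(b) Let $K$ index the linked points of $tr_1$. If $L$ is the link through point $p$, let $\theta_p$ be the largest distance from $t_p$ to a timestamp of $L$. Links are ordered within each trajectory, so those of $K\cap[p,q]$ lie between times $t_p-\theta_p$ and $t_q+\theta_q$. The plan is therefore feasible.

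If $L$ has span $\delta$, its window contains $L$ and has length at most $2\delta$. By Lemma 5,

$$f_p(\theta_p)\le c_s(L)+2w_s\log(1+4v\delta)+w_t\log(1+2\delta).$$

By (2), this is at most $\lambda c(L)+\eta$ for either pair in (4). □

However large $k$ is, each feasibility condition involves only two radii and one interval of indices. This is what makes a constant factor possible.

We relax plans to a linear program. The variable $y_p\ge0$ indicates that $p$ is dropped, and $z_{p,\theta}\ge0$ indicates that it is kept with radius $\theta$. Put $Z_p(\theta)=\sum_{\theta'\le\theta}z_{p,\theta'}$. The program is

$$\text{minimize}\quad\sigma\sum_py_p+\frac1\lambda\sum_{p,\theta}f_p(\theta)\,z_{p,\theta}$$

subject to $y_p+\sum_\theta z_{p,\theta}=1$ for all $p$, and to

$$\sum_{j\in[p,q]\setminus H}y_j\ \ge\ (D-|H|)\,\bigl(Z_p(\theta)+Z_q(\theta')-1\bigr). \tag{5}$$

Constraint (5) is imposed for all $p\le q$, all radii $\theta$ and $\theta'$, and all $H\subseteq[p,q]$ with $|H|<D$, where $D=D(p,\theta,q,\theta')$.

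Every feasible plan satisfies (5). Indeed, the right side is positive only if $p$ and $q$ are kept with radii at most $\theta$ and $\theta'$. In that case at least $D$ indices of $[p,q]$ are dropped.

For each size of $H$, the strongest constraint takes the indices with the largest $y_j$. So (5) can be separated in polynomial time, and the ellipsoid method solves the program.

**Algorithm 2** windowTraj($TR,\lambda$)

**Require:** a group $TR$ and a value $\lambda$ from (4).
**Ensure:** a matching of $TR$.

1. Solve the linear program. Set $\rho=2\lambda+1$ and $\alpha=\lambda/\rho$.
2. Set $\hat y_p=\min(1,\rho y_p)$ and $Y_p=\hat y_1+\dots+\hat y_p$, with $Y_0=0$.
3. For each $p$ with $\hat y_p<1$, let $\theta_p$ be the least radius with $Z_p(\theta_p)\ge1-\alpha$.
4. For $u\in[0,1)$, let $K_u=\{p:\lfloor Y_p+u\rfloor=\lfloor Y_{p-1}+u\rfloor\}$.
5. Among the at most $n+1$ distinct sets $K_u$, choose the one whose plan has least value. Convert that plan by Lemma 10(a).

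**Theorem 11.** *On groups of speed $v$ with arbitrary timestamps, Algorithm 2 runs in polynomial time and has cost at most $(2\lambda+1)\,\mathrm{OPT}+3\eta N$. With the first pair in (4), its asymptotic ratio is $3+2\kappa$.*

*Proof.* If $\hat y_p<1$, then $y_p<1/\rho\le\alpha$, so $\theta_p$ exists. An index with $\hat y_p=1$ is never kept.

*Feasibility.* Let $p\le q$ lie in $K_u$, and put $D=D(p,\theta_p,q,\theta_q)$. By step 3,

$$Z_p(\theta_p)+Z_q(\theta_q)-1\ge1-2\alpha=1/\rho.$$

Let $H=\{j\in[p,q]:\hat y_j=1\}$. If $|H|<D$, then (5) gives $\sum_{j\in[p,q]\setminus H}\hat y_j\ge D-|H|$. So in every case $Y_q-Y_{p-1}\ge D$. The number of dropped indices in $[p,q]$ is $\lfloor Y_q+u\rfloor-\lfloor Y_{p-1}+u\rfloor$, which is at least $D$ because $D$ is an integer.

*Value.* Take $u$ uniformly at random. Then $p$ is dropped with probability $\hat y_p\le\rho y_p$. Suppose $\hat y_p<1$. By the minimality of $\theta_p$, and because $\alpha\rho\ge1$,

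$$\sum_{\theta\ge\theta_p}z_{p,\theta}\ \ge\ \alpha-y_p\ \ge\ \alpha(1-\hat y_p).$$

Since $f_p$ is nondecreasing, it follows that

$$(1-\hat y_p)f_p(\theta_p)\le\frac\rho\lambda\sum_\theta f_p(\theta)\,z_{p,\theta}.$$

So the expected value of the plan is at most $\rho$ times the optimum of the program, and the same bound holds for the plan chosen in step 5.

Apply Lemma 10(b) to an optimal matching with $m$ links. It bounds the optimum of the program by $\sigma(n-m)+\sum_Lc(L)+\eta n/\lambda$. By Lemma 10(a), our cost is at most

$$\rho\Bigl(k\sigma(n-m)+k\sum_Lc(L)\Bigr)+\sigma(N-kn)+\frac\rho\lambda\,\eta kn.$$

As $kn\le N$ and $\rho/\lambda\le3$, this is at most $\rho\,\mathrm{OPT}+3\eta N$. □

The second pair in (4) removes the additive term. Moreover, every group has speed $S$.

**Corollary 12.** *For $w_t>0$, groups of speed $v$ can be aligned in polynomial time at cost at most $(1+2\log3+2\kappa\log(1+4v))\,\mathrm{OPT}$. In particular, every group can be aligned at cost $O(1+\kappa\log S)\,\mathrm{OPT}$.*

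## 6 Hardness of Approximation

Throughout this section, $1/\varepsilon$ is a large constant integer.

### 6.1 A Gap for Common Subsequences

**Definition 13** (*Translation Problem*)**.** The input consists of sets $C_i(g)\subseteq\{1,\dots,M\}$, for $1\le i\le k$ and $g\in\mathbb F_2^d$, where $k\ge2$. The task is to distinguish two cases.

- *Yes:* there are labels $g_1,\dots,g_k$ such that $|\bigcap_iC_i(g_i+g)|\ge(1-\varepsilon)M$ for every $g\in\mathbb F_2^d$.
- *No:* $|\bigcap_iC_i(g_i)|\le\varepsilon M$ for all labels $g_1,\dots,g_k$.

**Lemma 14.** *For every $\varepsilon$ there is a constant $d$ for which the translation problem is NP-hard.*

*Proof.* Håstad [10] proved the following for every $\zeta>0$. Given equations $x_a+x_b+x_c=\beta$ over $\mathbb F_2$, it is NP-hard to distinguish whether a $1-\zeta$ fraction of them can be satisfied or at most a $3/4$ fraction can.

Make two further copies $y$ and $z$ of the variables, and add new variables $y_*$ and $z_*$. Replace each equation by

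$$x_a+y_b+z_c=\beta,\qquad x_b+y_b+z_*=0,\qquad x_c+y_*+z_c=0 .$$

Every equation now has one variable of each of the three types. In the yes case, setting $y=z=x$ and $y_*=z_*=0$ violates at most a $\zeta$ fraction.

Flipping all variables of two types preserves every equation, so in any assignment we may assume $y_*=z_*=0$. Then the three new equations imply the old one. In the no case, therefore, every assignment violates at least a $1/12$ fraction.

Consider the following two-prover game. The first prover receives a random equation and returns a triple satisfying it. The second receives a random variable of that equation and returns a bit. They win if they agree on the variable. In the no case the value of this game is at most $35/36$. By Raz's theorem [17], its $q$-fold parallel repetition has value at most $\gamma$, for some $q$ that depends only on $\gamma>0$.

In the repeated game, call the two questions $U$ and $V$. The legal answers to $U$ form a coset $a_U+G$, where $G\cong\mathbb F_2^{2q}$ consists of the $q$-tuples of even-parity triples. An answer $a$ requires the second prover to answer $\pi_V(a)\in\mathbb F_2^q$. The linear map $\pi_V$ selects one position from each triple. It depends only on $V$, because the type of a variable determines its position.

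We take $d=2q$ and use the questions $U$ as the indices $i$. A *test* is drawn as follows.

1. Draw $V$, and then draw $U_1,\dots,U_r$ independently given $V$.
2. Form $H\subseteq\mathbb F_2^q$ by including each element independently with probability $\varepsilon/4$.

The test *rejects* a pair $(U,g)$ if $U\in\{U_1,\dots,U_r\}$ and $\pi_V(a_U+g)\in H$. A labeling $(g_U)$ *passes* if none of its pairs is rejected. If the $r$ projections $\pi_V(a_{U_j}+g_{U_j})$ take $s$ distinct values, the labeling passes with probability $(1-\varepsilon/4)^s$.

Choose $r$ with $(1-\varepsilon/4)^r\le\varepsilon/4$. Then set $\gamma=\varepsilon/(4r^2)$, which fixes $q$, and finally set $\zeta=\varepsilon/(4rq)$.

*Yes case.* Label each $U$ according to the good assignment, or arbitrarily if $U$ contains a violated equation. With probability at least $1-rq\zeta$, no $U_j$ contains a violated equation, and all projections coincide. They still coincide after a common $g$ is added to all labels. So every translate of the labeling passes with probability at least $1-\varepsilon/2$.

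*No case.* Fix a labeling. Let the first prover follow it. Let the second draw a fresh $U'$ given $V$ and answer $\pi_V(a_{U'}+g_{U'})$. Their winning probability equals the probability that two given projections coincide, so this probability is at most $\gamma$. The labeling therefore passes with probability at most $r^2\gamma+\varepsilon/4=\varepsilon/2$.

There are polynomially many tests. By rounding their probabilities, we obtain a list of polynomially many tests, numbered $1,\dots,M$, whose uniform distribution is within total variation distance $\varepsilon/2$ of the test distribution. Let $C_U(g)$ be the set of listed tests that do not reject $(U,g)$. □

**Lemma 15.** *For every $\varepsilon$, given $k$ strings of common length $n$ over an alphabet of polynomial size, it is NP-hard to distinguish $\mathrm{LCS}\ge(1-2\varepsilon)n$ from $\mathrm{LCS}\le2\varepsilon n$.*

*Proof.* Take an instance of the translation problem, and put $R=d/\varepsilon$ and $J=R^d$. For $0\le\tau<J$, let $\phi(\tau)\in\mathbb F_2^d$ list the parities of the base-$R$ digits of $\tau$.

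String $i$ consists of *laps* $\tau=0,\dots,J-1$. Each lap consists of *segments* $s=1,\dots,k$, of $M$ letters each. The $j$th letter of segment $s$ in lap $\tau$ is $(s,j)$ if $j\in C_i(\phi(\tau))$. Otherwise it is a letter that occurs only in string $i$. Thus $n=JkM$.

*Yes case.* Let $o_i$ be the integer whose base-$R$ digits are the bits of $g_i$. At least a $1-\varepsilon$ fraction of the numbers $\tau$ have no digit equal to $R-1$. For these, adding $o_i$ causes no carry, so $\tau+o_i<J$ and $\phi(\tau+o_i)=\phi(\tau)+g_i$.

For each such $\tau$, match the laps $\tau+o_i$ of the strings with each other. They agree in at least $(1-\varepsilon)kM$ positions. This gives a common subsequence of length at least $(1-\varepsilon)^2n$.

*No case.* Fix a common subsequence and an occurrence of it in each string. Give each of its letters $(s,j)$ the signature $(\tau_1,\dots,\tau_k,s)$, where $\tau_i$ is the lap used in string $i$.

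The tuple of laps changes at most $k(J-1)$ times. Within a lap of the first string, $s$ is nondecreasing, so the signature changes at most $J(k-1)$ further times. Hence there are at most $2kJ$ runs of constant signature. The letters in one run have distinct values $j\in\bigcap_iC_i(\phi(\tau_i))$, so there are at most $\varepsilon M$ of them. The total length is at most $2\varepsilon n$. □

### 6.2 Trajectories of Unit Speed

We now let each trajectory visit one site per letter. The sites are so far apart that the number of letters has almost no effect on the logarithm of the total duration.

**Theorem 16.** *Consider gap-free groups of speed 1, with $S$ and $T$ polynomial in $N$. If $\kappa>0$, it is NP-hard to achieve any asymptotic ratio below $1+\kappa$. If $\kappa>1$, it is NP-hard to achieve any asymptotic ratio below $\kappa$ on those groups that are also synchronized.*

*Proof.* Take the strings of Lemma 15, over the alphabet $\{1,\dots,Q\}$. Set

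$$h=(3nkQ/\varepsilon)^{1/\varepsilon},\qquad\Lambda=kQh/\varepsilon,\qquad E=n\Lambda .$$

The *site* of letter $a$ is the cell $(ah,ah)$. Trajectory $i$ has timestamps $1,\dots,E$, divided into $n$ *slots* of $\Lambda$ ticks. It starts at the site of the first letter of string $i$. In slot $j$ it moves along the diagonal at unit speed to the site of the $j$th letter and waits there.

Call a point *parked* if it is not among the first $Qh$ points of its slot. Parked points are at the site of their slot. Only $knQh=\varepsilon E$ points in total are not parked.

This defines a synchronized, gap-free group $TR$. Form a gap-free group $TR^+$ by adding a copy of $tr_1$ delayed by $2E$ ticks. For both groups take $S=(Qh)^2$ and $T=3E=h^{1+\varepsilon}$. All sizes are polynomial, and

$$(w_t+2w_s)\log h\le\sigma\le(1+\varepsilon)(w_t+2w_s)\log h.$$

*Yes case.* For each letter of a long common subsequence, link the parked points of the corresponding slots in order. In $TR^+$, the copy follows $tr_1$. This gives at least $(1-3\varepsilon)E$ links, each with $c_s=0$. In both groups,

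$$\mathrm{OPT}/N\le w_t\log T+3\varepsilon\sigma=(w_t+O(\varepsilon))\log h .$$

*No case.* Take any matching of either group. List in order the links whose $k$ points in $TR$ are all parked at one site. Select the first of these links and every $\Lambda$th one after it. Two selected links cannot share a slot in any trajectory, since that slot would contain $\Lambda+1$ points. So the selected links spell a common subsequence, and the list has at most $2\varepsilon n\Lambda=2\varepsilon E$ entries.

At most $\varepsilon E$ further links contain an unparked point of $TR$. Every remaining link contains two different sites and has $c_s\ge2w_s\log h$. In $TR^+$, every link also has $c_t\ge w_t\log h$. A suppressed point costs at least the sum of these two amounts. Hence

$$\mathrm{OPT}/N\ge\begin{cases}(1-3\varepsilon)\,2w_s\log h&\text{in }TR,\\(1-3\varepsilon)(w_t+2w_s)\log h&\text{in }TR^+.\end{cases}$$

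As $\varepsilon\to0$, the ratios between the two cases tend to $\kappa$ and $1+\kappa$. Since $\log h$ grows with the input, an additive constant per point cannot close either gap. □

This completes the proof of Theorem 4.

### 6.3 Irregular Timestamps

The NP-hardness argument of [15] needs $w_s>0$. By Theorem 8, the case $w_s=0$ is solvable exactly on gap-free groups. With irregular timestamps it is hard, even if nobody moves. Unlike Theorem 16, the next result uses a large suppression penalty, obtained from a time domain of exponential size.

**Theorem 17.** *Let $T$ be given in binary. For arbitrary timestamps, it is NP-hard to achieve any asymptotic ratio below $7/6$, even when $S=1$.*

*Proof.* For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size $(1-1/\sqrt2-\varepsilon)n$ from graphs with none of size $\varepsilon n$ [5, 12, 13]. For small $\varepsilon$, the first size exceeds $2n/7$. We may assume that the graph has an edge.

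Orient the edges. Create a trajectory for each pair $i=(e,s)$, where $e$ is an edge and $s=\pm1$. For a vertex $u$, define $\gamma_u\in\mathbb Z^k$ by letting $\gamma_u(e,s)$ be $2s$ if $u$ is the head of $e$, $-2s$ if it is the tail, and $0$ otherwise. Write $\operatorname{rng}$ for the largest coordinate of a vector minus its smallest. Adjacent vertices satisfy $\operatorname{rng}(\gamma_u-\gamma_{u'})\ge8$.

The points occur in *bursts* $j=1,\dots,J$. The bursts form $k/\varepsilon^2$ *rounds*. Each round has one *phase* for each vertex, and each phase has $1/\varepsilon$ bursts. Let $u(j)$ be the vertex of burst $j$.

For $1\le j<J$, trajectory $i$ has $4j+\gamma_{u(j)}(i)$ points in the first $j$ bursts. It has $E=4J$ points altogether. Thus each burst holds between 0 and 8 of its points. Place those of burst $j$ at times $jh+1,jh+2,\dots$, where $h=16J$. Set $T=h^{\varepsilon E}$, so that $\sigma=\varepsilon E\,w_t\log h$.

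Call a burst *inner* if it is neither first nor last in its phase. An inner burst $j$ of vertex $u$ holds exactly the points of trajectory $i$ numbered

$$4(j-1)+\gamma_u(i)+\{1,2,3,4\}. \tag{6}$$

Call a link *narrow* if it lies within one burst. A narrow link costs at most $3w_t$. Any other link costs at least $w_t(\log h-1)$, and so does a suppressed point.

*Yes case.* Let $I$ be an independent set with $|I|\ge2n/7$, and put $o=\frac12\sum_{u\in I}\gamma_u$. The vector $o$ has entries in $\{0,\pm1\}$, and so does $o-\gamma_u$ for every $u\in I$. For $\ell=2,\dots,E-1$, link the points numbered $\ell+o_i$. This suppresses two points per trajectory.

By (6), in each inner burst $j$ of a vertex of $I$, the links $\ell=4j-2$ and $\ell=4j-1$ are narrow. So at least $(1-2\varepsilon)E/7$ links are narrow. The points of any burst $j$ have numbers between $4j-5$ and $4j+2$. Hence every link lies within three consecutive bursts and costs at most $w_t\log(3h)$. Altogether,

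$$\mathrm{OPT}/N\le\bigl(\tfrac67+O(\varepsilon)\bigr)w_t\log h+O(1).$$

*No case.* It suffices to consider matchings of cost at most $Nw_t\log h$. Such a matching suppresses at most $k/\varepsilon$ points. If its $\ell$th link uses the points numbered $\ell+o_i$, call $o$ the *offset* of that link. The offset changes only across suppressed points, hence at most $k/\varepsilon$ times. So in all but an $\varepsilon$ fraction of the rounds, all narrow links have one common offset $o$.

In such a round, a narrow link in an inner burst of $u$ forces $\operatorname{rng}(o-\gamma_u)\le3$, by (6). Two adjacent vertices cannot both satisfy this, so fewer than $\varepsilon n$ vertices do. Counting also the exceptional rounds and the bursts that are not inner, only $O(\varepsilon E)$ links are narrow. Therefore

$$\mathrm{OPT}/N\ge(1-O(\varepsilon))\,w_t(\log h-1).$$

Since $\log h$ grows with the input and $\varepsilon$ is arbitrary, the theorem follows. □

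For $\kappa<1/6$, irregular timestamps are thus strictly harder than gap-free ones, provided $T$ is given in binary and P ≠ NP.

## 7 Conclusions and Future Work

When time has positive weight, a speed limit makes log cost alignment approximable within a constant that does not depend on the size of the group. For synchronized and gap-free data, rigid alignments achieve the best asymptotic ratio possible unless P = NP.

For arbitrary timestamps we have not determined the threshold; with equal weights it lies between 3 and 7. Our guarantees apply to each group of any given grouping, but they say nothing about how to choose the groups. They are also worst-case statements, and we have not compared the algorithms with the heuristic of [15] on real data. A publisher can run both and keep the cheaper result, which preserves the guarantee.
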